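# Robust Chance Constraints Against Reactive Disturbances: An Exact Risk Law for Agents and Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust chance constraints protect a swarm against Gaussian noise and an energy-bounded disturbance together. They fix the disturbance before the noise is drawn, although a modeling error depends on the state and therefore on past noise. This article determines the worst-case risk when the disturbance may react to the noise. In continuous time, with an energy bound $\theta^2$ in units of the noise, a constraint with nominal violation probability $p$ has worst-case violation probability exactly $\Phi(\Phi^{-1}(p)+\theta)$. This holds for every measurable constraint, including nonconvex and path-dependent ones. For sampled systems we prove an online Gaussian isoperimetric inequality and derive matching bounds with an explicit sampling error. For homogeneous swarms with one energy budget per agent, we obtain an asymptotically exact formula for the risk of any violation, uniformly in the number of agents.

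## I. Introduction

A robot swarm is exposed both to random noise and to effects known only through a bound, such as wind or errors in its own model. Abdul, Saravanos and Theodorou [1], building on [2], treat the two together through *robust chance constraints*. For every disturbance sequence in an ellipsoid, these require the probability of hitting an obstacle, hitting a neighbor or missing a target to be small.

This requirement treats the bounded disturbance as independent of the noise. Yet modeling error, one of the motivations in [1], is a function of the state, and the state carries the past noise. The conic approximations in [1] avoid the issue because they hold for all disturbances and all noise values in a confidence region. They thus guard even against a disturbance that knows the future. We ask about the case in between: *what is the risk when the disturbance can react to the noise but cannot foresee it?*

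If only the *expected* energy is bounded, the problem is one of relative entropy [3], and ambiguous chance constraints reduce to nominal ones [4]. An ellipsoid instead bounds every realization. For such bounds, the adaptive composition theorem of Gaussian differential privacy [5], [6] gives the upper estimate $\Phi(\Phi^{-1}(p)+\theta)$. Half-spaces attain it, but it does not determine the risk of any other constraint. Related small-noise exponential rates appear in [7].

Lower estimates come from the study of online tampering, which includes a sharp result for fair bits [8] and order-optimal results for product spaces [9]. The closest Gaussian result we know is [10]. There, an efficient online map moves most of the Gaussian mass into any set of measure $p$ with displacement $O(\sqrt{\log(1/p)})$.

Our contributions, which to our knowledge are new, are as follows.

1. We show that in continuous time the upper estimate is attained for *every* constraint, by an explicit feedback. Each robust chance constraint is therefore equivalent to a nominal one.
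2. We prove that the Gaussian isoperimetric inequality holds online with its exact profile, and use it to bound the risk in the sampled model of [1] from both sides.
3. We determine asymptotically the joint risk of a swarm in which several constraints compete for each agent's disturbance budget.

***Organization of Paper:*** Section II states the problem. Sections III and IV treat the continuous-time and sampled cases, and Section V treats swarms. Section VI gives closed-form examples. The proofs are in the Appendix.

***Notations:*** $\Phi$ and $\varphi$ are the standard normal distribution function and density. The symbol $\gamma$ denotes standard Gaussian measure or Wiener measure, according to context. Norms are Euclidean or spectral. We write
$$\Psi_r(p)=\Phi(\Phi^{-1}(p)+r),\qquad \Psi_r(0)=0,\quad \Psi_r(1)=1 .$$
This function is continuous on $\mathbb R\times[0,1]$ and nondecreasing in both arguments. The inverse of $\Psi_r$ is $\Psi_{-r}$.

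## II. Problem Statement

### A. Problem Setup

*1) Dynamics:* We omit the agent index until Section V. As in [1],
$$x_{k+1}=A_kx_k+B_ku_k+C_kd_k+D_kw_k,\qquad k=0,\dots,T-1. \tag{1}$$
The initial state is known, and the $w_k\sim\mathcal N(0,I_m)$ are independent.

*2) Uncertainty Characterization:* Every realization of the disturbance satisfies $\sum_k\|d_k\|^2\le\tau$. We assume $\sqrt\tau\,C_k=D_kE_k$ for some matrices $E_k$, which is automatic when $D_k$ is invertible. With $z=d/\sqrt\tau$, the system is driven by the total input
$$\xi_k=w_k+v_k,\qquad v_k=E_kz_k,\qquad \|z\|\le1 .$$
Fix any measurable feedback policy, such as an affine purified state policy from [1]. The trajectory is then a Borel function of $\xi$. Any constraint, or conjunction of constraints, is described by the Borel set $\mathcal A$ of inputs that violate it. Its *nominal risk* is $\gamma(\mathcal A)$.

*3) Continuous-Time Model:* When $E_k=\theta I$, refining the sampling leads to
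$$dx_t=(A_tx_t+B_tu_t)\,dt+D_t\,dX_t,\qquad X_t=W_t+\int_0^tv_s\,ds,\qquad \int_0^1\|v_t\|^2dt\le\theta^2 . \tag{2}$$
Here $W$ is an $m$-dimensional Brownian motion on $[0,1]$, and the bound holds almost surely. We use only that the closed-loop trajectory is a Borel function of $X$, so Lipschitz nonlinear dynamics and policies are also covered. Now $\mathcal A$ is a Borel set of continuous paths.

### B. Problem Formulation

We call a disturbance in (1)

- *oblivious* if it is deterministic, as in the robust chance constraints of [1];
- *reactive* if its $k$th value is a Borel function of $w_0,\dots,w_{k-1}$;
- *instantaneous* if that value may also depend on $w_k$;
- *clairvoyant* if it may depend on the whole noise sequence.

Every error of the form $d_k=d_k(x_0,\dots,x_k)$ is reactive. In (2), reactive means that $v$ is progressively measurable on some filtered probability space on which $W$ is a Brownian motion.

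**Problem 1 (Reactive Risk).** *Find the supremum $R(\mathcal A)$ of the violation probability over all reactive disturbances that obey the energy bound.*

## III. Reformulation of Robust Chance Constraints in Continuous Time

Let $M_t$ be the conditional probability of $\mathcal A$ under $\gamma$, given the path up to time $t$. It is the risk that would remain if the disturbance stopped at time $t$. By martingale representation, $dM_t=H_t^\top dX_t$. Let $t^*\le1$ be the time at which $M$ reaches $0$ or $1$. For $t<t^*$ set
$$a_t=\Phi^{-1}(M_t),\qquad g_t=H_t/\varphi(a_t),$$
and set $g_t=0$ afterwards.

**Proposition 1.** *In model (2), for every Borel set $\mathcal A$ and every $\theta\ge0$,*
$$R(\mathcal A)=\Psi_\theta(\gamma(\mathcal A)). \tag{3}$$
*The supremum is attained by the following feedback on the past of $X$:*
$$v_t=r_tg_t,\qquad r_t=\theta\exp\Big(-\tfrac12\int_0^t\|g_s\|^2ds\Big). \tag{4}$$

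*Proof.* See Appendix B. ∎

The quantity $r_t^2$ is the unspent energy. Proposition 1 gives the exact reformulation
$$R(\mathcal A)\le p\iff\gamma(\mathcal A)\le\Phi(\Phi^{-1}(p)-\theta). \tag{5}$$
It applies to linear, target and obstacle constraints, and to their conjunction over the whole horizon.

**Remark 1.** Since $\Psi_\theta$ is strictly increasing, a policy minimizes the reactive risk if and only if it minimizes the nominal risk. This holds within any class of policies and for all $\theta$ at once.

**Remark 2.** The Gaussian isoperimetric inequality [11], [12] says that the clairvoyant risk is at least $\Psi_\theta(\gamma(\mathcal A))$, and half-spaces are extremal. Proposition 1 says that every set is extremal once the perturbation must be causal. The process $\Phi^{-1}(M_t)$ was used by Eldan [13] to study noise stability. An exponential factor like that in (4) occurs in van Handel's game for the Ehrhard inequality [14].

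## IV. Extension to the Sampled Case

Formula (3) cannot hold for every set at a fixed sampling rate. For $T=1$, for instance, reactive disturbances are oblivious. The only obstruction is the delay of one step.

**Proposition 2.** *Let $\mathcal A\subset\mathbb R^{mT}$ be Borel, $p=\gamma(\mathcal A)$ and $\theta\ge0$.*

*(a) Every reactive $v$ with $\|v\|\le\theta$ satisfies $\mathbb P(w+v\in\mathcal A)\le\Psi_\theta(p)$.*

*(b) For every $\eta>0$, some instantaneous $v$ with $\|v\|\le\theta$ satisfies $\mathbb P(w+v\in\mathcal A)\ge\Psi_\theta(p)-\eta$. If $\mathcal A$ is closed, one may take $\eta=0$.*

*Proof.* See Appendix C. ∎

Part (a) is the theorem of [5], [6]. Part (b) is the online isoperimetric inequality, and half-spaces show that it is optimal for all $p$ and $\theta$. It replaces the order bound of [10] by the exact profile, though we make no claim about running time.

To account for the delay, write the violation event as $\{f(\xi)>0\}$. For an obstacle of radius $c$ and positions $y_k$, one takes $f=\max_k(c-\|y_k-p_{\rm obs}\|)$. Suppose that
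$$|f(\xi)-f(\xi')|\le\kappa\max_k\Big\|\sum_{j\le k}(\xi_j-\xi_j')\Big\| . \tag{6}$$

**Proposition 3.** *Split the horizon of (1) into consecutive windows $I_1,I_2,\dots$ of common length $b$. Assume that on each window*
$$\theta_-^2I\preceq\frac1b\sum_{k\in I_j}E_kE_k^\top\preceq\theta_+^2I .$$
*Then, with $\epsilon=\kappa\theta_+\sqrt{2b}$,*
$$\Psi_{\theta_-}\big(\gamma\{f>\epsilon\}\big)\le R(\{f>0\})\le\Psi_{\theta_+}\big(\gamma\{f>-\epsilon\}\big). \tag{7}$$

*Proof.* See Appendix D. ∎

Under an affine policy, $y_k=\bar y_k+\sum_jG_{k,j}\xi_j$ with $G_{k,j}=0$ for $j\ge k$. For obstacle and target constraints, summation by parts gives (6) with $\kappa=\max_k\sum_j\|G_{k,j}-G_{k,j+1}\|$.

Suppose that $G_{k,j}=T^{-1/2}G(k/T,j/T)$ samples a fixed response of uniformly bounded variation in its second argument. Then $\kappa=O(T^{-1/2})$. For $E_k=\theta I$, formula (3) therefore holds in (1) up to a change of $O(T^{-1/2})$ in the distance thresholds.

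**Remark 3.** The disturbance need only be isotropic on average. The experiments of [1] use $D_k=I$ and Gaussian $4\times2$ matrices $C_k$ of unit Frobenius norm. Suppose these matrices are drawn independently and the noise is white with covariance $\sigma_w^2I$. By Hoeffding's inequality, with high probability one may take
$$\theta_\pm^2=\frac{\tau}{4\sigma_w^2}\Big(1\pm O\big(\sqrt{(\log T)/b}\big)\Big).$$
Under the scaling above, with $\tau/\sigma_w^2$ fixed and $b\approx\sqrt T$, both $\epsilon$ and $\theta_+-\theta_-$ tend to zero.

**Remark 4.** Isotropy is necessary for a formula that depends only on the nominal risk. If $E_k\equiv E$, a half-space with unit normal $n$ has risk $\Psi_s(p)$, where $s^2=\sum_k\|E^\top n_k\|^2$. As $n$ varies, $s^2$ takes every value between the extreme eigenvalues of $EE^\top$. For a general ellipsoid of disturbances, (7) can be applied to an inscribed and a circumscribed ball.

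## V. Scaling the Risk Law to Swarms

Consider $N$ agents of the form (2), with independent noises and separate budgets $0<\theta_i\le\theta$. The disturbances may react to the noise of all agents. Assume that the agents share one linear closed-loop response, while their initial states and feedforward inputs are arbitrary. The relative position of agents $i$ and $j$ is then a function of $X^i-X^j$.

Let $\mathcal E$ be a family of distinct sets, each containing one or two agents. For $e\in\mathcal E$ define
$$Y^e=X^i,\quad\theta_e=\theta_i\qquad\text{if }e=\{i\},$$
$$Y^e=\frac{X^i-X^j}{\sqrt2},\quad\theta_e=\frac{\theta_i+\theta_j}{\sqrt2}\qquad\text{if }e=\{i,j\},\ i<j .$$
Merge all constraints on $e$, over all times, into one violation event $\{Y^e\in\mathcal A_e\}$, where $\mathcal A_e$ is any Borel set. Write $e\sim e'$ if $e\ne e'$ and the two sets share an agent. Assume that each $e$ has at most $\Delta$ such neighbors. Set
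$$p_e=\gamma(\mathcal A_e),\qquad\psi_e=\Psi_{\theta_e}(p_e),\qquad\Lambda=\sum_e\psi_e .$$
Let $R_{\rm sw}$ be the reactive risk that at least one constraint is violated.

**Proposition 4.** *(a) The reactive risk of constraint $e$ is exactly $\psi_e$. In particular, $R_{\rm sw}\le\Lambda$.*

*(b) For every $\eta\in(0,1)$ there is $p_*>0$, depending only on $\eta$, $\Delta$ and $\theta$, such that $\max_ep_e\le p_*$ implies*
$$(1-\eta)(1-e^{-\Lambda})\le R_{\rm sw}\le(1+\eta)(1-e^{-\Lambda}). \tag{8}$$

*Proof.* See Appendix E. ∎

One might expect a smaller risk, because the disturbance on an agent cannot spend its full budget toward each of several neighbors. The disturbance constructed in the proof avoids this conflict by waiting. It spends nothing until the noise has made one adjacent constraint much more dangerous than it was initially, and then commits its whole budget to that constraint. The rule uses only local information.

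The threshold $p_*$ does not depend on $N$ or on the shapes of the constraints. The value given by the proof is very small, so (8) is an asymptotic statement.

**Remark 5.** For two agents with different responses, Proposition 1 applied to $(X^i,X^j)$ bounds the collision risk between $\Psi_{\min(\theta_i,\theta_j)}(p)$ and $\Psi_{(\theta_i^2+\theta_j^2)^{1/2}}(p)$, where $p$ is the nominal risk.

## VI. Numerical Illustration

All values in this section come from closed-form expressions.

*1) Single Agent:* Let a planar agent have final position $X_1$. It must avoid a disc of radius $c$ about the origin, with $c$ chosen so that the nominal risk is $10^{-3}$. A deterministic shift can only lower the Gaussian measure of a centered disc, so the oblivious risk equals the nominal risk. The clairvoyant risk is $1-e^{-(c+\theta)^2/2}$.

| $\theta$ | Oblivious | Reactive, by (3) | Clairvoyant |
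|---|---|---|---|
| 1 | 0.001 | 0.018 | 0.421 |
| 2 | 0.001 | 0.138 | 0.876 |
| 3 | 0.001 | 0.464 | 0.990 |

Neither the oblivious nor the clairvoyant model predicts the reactive risk here.

*2) Competing Constraints:* Take three scalar agents with equal budgets $\theta$. For $e=\{1,2\}$ and $e=\{2,3\}$, let the violation event be $\{Y^e_1>-\Phi^{-1}(p)\}$.

Under an oblivious disturbance, the shifts of the two variables $Y_1^e$ sum to at most $\sqrt2\theta$. One of them is therefore at most $\theta/\sqrt2$. As $p\to0$, the oblivious risk is at most
$$\Psi_{\sqrt2\theta}(p)+\Psi_{\theta/\sqrt2}(p)=(\tfrac12+o(1))\Lambda .$$
By (8), the reactive risk is $(1+o(1))\Lambda$. Reactivity thus matters for a swarm even when all constraints are linear.

## VII. Conclusion

Against an isotropic energy-bounded disturbance that reacts to the noise, the worst-case risk of a constraint depends only on its nominal risk. The formula is exact in continuous time, holds with an explicit error for sampled systems, and gives an asymptotically exact law for homogeneous swarms of any size. For anisotropic disturbances and heterogeneous pairs we have only two-sided bounds. Disturbances acting outside the range of the noise are not covered.

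## Appendix

### A. Known Results

We use the following facts, together with Itô's formula, martingale representation and Girsanov's theorem.

**(F1)** *Gaussian isoperimetry* [11], [12]. For closed $\mathcal H\subset\mathbb R^n$ and the closed unit ball $\mathcal B$, we have $\gamma(\mathcal H+r\mathcal B)\ge\Psi_r(\gamma(\mathcal H))$.

**(F2)** *Neyman–Pearson lemma.* For Borel $\mathcal H\subset\mathbb R^n$ and $h\in\mathbb R^n$, we have $\gamma(\mathcal H+h)\le\Psi_{\|h\|}(\gamma(\mathcal H))$.

**(F3)** *Hypercontractivity* [15]. Let $Y,Y''$ be independent Brownian motions and $Y'=\rho Y+\sqrt{1-\rho^2}\,Y''$. For Borel sets of paths $\mathcal C,\mathcal C'$,
$$\mathbb P(Y\in\mathcal C,\ Y'\in\mathcal C')\le(\gamma(\mathcal C)\gamma(\mathcal C'))^{1/(1+|\rho|)} .$$

**(F4)** *Measurable selection* [16, Prop. 7.33]. An upper semicontinuous function on the product of a metric space and a compact metric space has a Borel maximizer in the second variable.

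**(F5)** *Gaussian tails.* We have $(\ln\Phi)'(a)\ge-a$ and $(\ln\Phi)''\ge-1$. For fixed $r$, $\Psi_r(x)=x^{1+o(1)}$ as $x\to0$.

### B. Proof of Proposition 1

**Lemma 1.** *For any reactive $v$ in (2), set*
$$r_t=\Big(\theta^2-\int_0^t\|v_s\|^2ds\Big)^{1/2},\qquad V_t=\Psi_{r_t}(M_t).$$
*Then $V_0=\Psi_\theta(\gamma(\mathcal A))$, $V_1=\mathbf 1\{X\in\mathcal A\}$, and*
$$V_t=V_0+\int_0^th_s^\top dW_s-J_t . \tag{9}$$
*The integral is a square-integrable martingale. The process $J$ is continuous and nondecreasing, starts at $0$, and is constant on every interval where $v=rg$. If $S\le S'\le1$ are stopping times and $V\le\delta$ on $[S,S']$, then*
$$\mathbb E\Big[\int_S^{S'}\|h_t\|^2dt\ \Big|\ \mathcal F_S\Big]\le2\delta V_S . \tag{10}$$

*Proof.* The energy bound implies Novikov's condition, so $X$ is a Brownian motion under an equivalent measure. Hence $M$, evaluated along $X$, is continuous, satisfies $dM=H^\top dX$, and equals $\mathbf 1\{X\in\mathcal A\}$ from time $t^*$ on. This gives the values of $V_0$ and $V_1$. If $\gamma(\mathcal A)\in\{0,1\}$, then $V$ is constant and we are done.

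Otherwise, let $t_n\uparrow t^*$ be the exit times of $M$ from $(1/n,1-1/n)$. Before $t_n$,
$$da=g^\top dW+\big(g^\top v+\tfrac12a\|g\|^2\big)dt,\qquad dr=-\frac{\|v\|^2}{2r}\,dt .$$
Once $r=0$, we have $v=0$ almost everywhere, and terms divided by $r$ are read as zero. Since $\varphi'(x)=-x\varphi(x)$, Itô's formula for $V=\Phi(a+r)$ gives
$$dV=\varphi(a+r)\Big(g^\top dW-\frac{\|v-rg\|^2}{2r}\,dt\Big).$$
This is (9) up to time $t_n$.

Write $\mathbb E_S$ for expectation given $\mathcal F_S$. If $S'\le t_n$, Itô's formula for $V^2$ gives
$$\mathbb E_S\int_S^{S'}\|h\|^2dt=\mathbb E_S\Big[V_{S'}^2-V_S^2+2\int_S^{S'}V\,dJ\Big]\le\delta\,\mathbb E_SV_{S'}+2\delta(V_S-\mathbb E_SV_{S'})\le2\delta V_S .$$
In particular, $\mathbb E\int_0^{t_n}\|h\|^2dt\le2$. Also $\mathbb EJ_{t_n}\le1$. Monotone convergence and the continuity of $V$ extend (9) to $t^*$. After $t^*$ we set $h=0$ and keep $J$ constant. The last computation then applies to all $S\le S'\le1$. ∎

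Taking expectations in (9),
$$\mathbb P(X\in\mathcal A)=\Psi_\theta(\gamma(\mathcal A))-\mathbb EJ_1 . \tag{11}$$
This proves the upper bound in (3).

For the lower bound, let $X$ be the coordinate process on Wiener space, and define $v$ by (4). For $t<t^*$, the integral $\int_0^t\|g\|^2ds$ is finite and $\frac{d}{dt}r_t^2=-\|v_t\|^2$. Thus $v$ obeys the energy bound, and the two definitions of $r$ agree before $t^*$. Define
$$d\mathbb P=\exp\Big(\int_0^1v^\top dX-\tfrac12\int_0^1\|v\|^2dt\Big)d\gamma .$$
Under $\mathbb P$, the process $W=X-\int v\,dt$ is a Brownian motion, so $v$ is reactive. Lemma 1 gives $J\equiv0$, and (11) gives (3). ∎

### C. Proof of Proposition 2

We pass from a function to its subgraph in one more dimension, as in the functional form of Gaussian isoperimetry [17]. Define
$$q_k(\xi_0,\dots,\xi_{k-1})=\mathbb P\big((\xi_0,\dots,\xi_{k-1},w_k,\dots,w_{T-1})\in\mathcal A\big),$$
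$$r_k^2=\theta^2-\sum_{j<k}\|v_j\|^2,\qquad V_k=\Psi_{r_k}(q_k).$$
Then $V_0=\Psi_\theta(p)$ and $V_T=\mathbf 1\{w+v\in\mathcal A\}$.

Condition on $w_0,\dots,w_{k-1}$, and write $\mathbb E_k$ for the conditional expectation. Put
$$F(y)=\Phi^{-1}\big(q_{k+1}(\xi_0,\dots,\xi_{k-1},y)\big)\in[-\infty,\infty],\qquad\mathcal H=\{(y,s)\in\mathbb R^{m+1}:s\le F(y)\}.$$
By Fubini's theorem, $\gamma(\mathcal H)=q_k$. Moreover, $V_{k+1}=\Phi(F(w_k+v_k)+r_{k+1})$.

*Part (a).* The vector $(-v_k,r_{k+1})$ is fixed by the conditioning and has length $r_k$. By (F2),
$$\mathbb E_kV_{k+1}=\gamma\big(\mathcal H+(-v_k,r_{k+1})\big)\le V_k .$$
Hence $\mathbb EV_T\le V_0$.

*Part (b).* By inner regularity of $\gamma$ and continuity of $\Psi_\theta$, it suffices to treat closed $\mathcal A$. Fatou's lemma then shows that each $q_k$ is upper semicontinuous, so $\mathcal H$ is closed. After seeing $w_k$, choose $v_k$ to attain
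$$F^*(w_k)=\max_{\|v\|\le r_k}\Big[F(w_k+v)+\sqrt{r_k^2-\|v\|^2}\Big].$$
A Borel choice exists by (F4), applied to $\Phi$ of the objective with $v=r_k\hat v$ and $\|\hat v\|\le1$. The choice respects the budget and gives $V_{k+1}=\Phi(F^*(w_k))$.

If $(y,s)\in\mathcal H+r_k\mathcal B$, then $(y+v,s-t)\in\mathcal H$ for some $v,t$ with $\|v\|^2+t^2\le r_k^2$. Consequently $s\le F(y+v)+t\le F^*(y)$. By (F1),
$$\mathbb E_kV_{k+1}=\gamma\{(y,s):s\le F^*(y)\}\ge\gamma(\mathcal H+r_k\mathcal B)\ge V_k .$$
Hence $\mathbb EV_T\ge V_0$. ∎

### D. Proof of Proposition 3

For every subset $I'\subset I_j$, the hypothesis gives
$$\Big\|\sum_{k\in I'}E_kz_k\Big\|\le\theta_+\sqrt b\,\|z_{I_j}\| . \tag{12}$$
Quantities with window index $0$ are zero.

*1) Upper Bound:* Let $z$ be reactive with $\|z\|\le1$. Put $v_k=E_kz_k$ and $s_j=\sum_{k\in I_j}v_k$. Define $\tilde v_k=s_{j-1}/b$ for $k\in I_j$. Then $\tilde v$ is reactive, and (12) gives $\|\tilde v\|\le\theta_+$.

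For $k\in I_j$ there is $\lambda\in[0,1]$ such that
$$\sum_{l\le k}(v_l-\tilde v_l)=\lambda s_{j-1}+\sum_{l\in I_j,\,l\le k}v_l .$$
The norm of this vector is at most $\theta_+\sqrt b\,(\|z_{I_{j-1}}\|+\|z_{I_j}\|)\le\theta_+\sqrt{2b}$. By (6), $f(w+v)>0$ implies $f(w+\tilde v)>-\epsilon$. Proposition 2(a) gives the bound.

*2) Lower Bound:* If $\theta_-=0$, take $z=0$. Otherwise, take $\tilde v$ from Proposition 2(b) for the set $\{f>\epsilon\}$ and budget $\theta_-$. Put
$$\tilde s_j=\sum_{k\in I_j}\tilde v_k,\qquad\Sigma_j=\sum_{k\in I_j}E_kE_k^\top,\qquad z_k=E_k^\top\Sigma_j^{-1}\tilde s_{j-1}\quad(k\in I_j).$$
This $z$ is reactive, and
$$\|z_{I_j}\|^2=\tilde s_{j-1}^\top\Sigma_j^{-1}\tilde s_{j-1}\le\|\tilde v_{I_{j-1}}\|^2/\theta_-^2 .$$
Hence $\|z\|\le1$.

The inputs $v_k=E_kz_k$ sum to $\tilde s_{j-1}$ over $I_j$. For $k\in I_j$ it follows that
$$\sum_{l\le k}(\tilde v_l-v_l)=\sum_{l\in I_j,\,l\le k}\tilde v_l+\sum_{l\in I_j,\,l>k}v_l .$$
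By (12), the norm of this vector is at most $(\theta_+/\theta_-)\sqrt b\,(\|\tilde v_{I_j}\|+\|\tilde v_{I_{j-1}}\|)\le\theta_+\sqrt{2b}$. Thus $f(w+\tilde v)>\epsilon$ implies $f(w+v)>0$. Letting $\eta\to0$ in Proposition 2(b) completes the proof. ∎

### E. Proof of Proposition 4

*1) Individual Constraints:* Each $Y^e$ is a Brownian motion plus a drift. By the triangle inequality, the energy of this drift is at most $\theta_e^2$.

Conversely, any such drift $v^e$ can be produced within the agents' budgets. Give each $i\in e$ the disturbance
$$v^i=\pm(\theta_i/\theta_e)\,v^e, \tag{13}$$
with the sign that $X^i$ has in $Y^e$. Proposition 1 now proves part (a).

For part (b), discard the constraints with $p_e=0$, which are almost surely never violated. Let $M^e,V^e,h^e,J^e$ be the processes of Lemma 1 for $Y^e$, $\mathcal A_e$ and $\theta_e$. Fix $\beta\in(0,1)$. All thresholds below depend only on $\beta$, $\Delta$ and $\theta$.

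*2) Adjacent Rare Events:* Let $e\sim e'$, and let $\mathcal C,\mathcal C'$ have Wiener measure at most $x\le1$. Without disturbances, $Y^e$ and $Y^{e'}$ have correlation $\pm1/2$ or $\pm1/\sqrt2$. Since $2/(1+1/\sqrt2)>7/6$, (F3) bounds the nominal probability of $\{Y^e\in\mathcal C,\ Y^{e'}\in\mathcal C'\}$ by $x^{7/6}$.

This event involves at most three agents, whose total energy is at most $(2\theta)^2$. By Proposition 1 and (F5), every reactive disturbance satisfies
$$\mathbb P(Y^e\in\mathcal C,\ Y^{e'}\in\mathcal C')\le\omega(x):=\Psi_{2\theta}(x^{7/6}),\qquad\omega(x)=o(x)\text{ as }x\to0. \tag{14}$$

*3) A Product Expansion:* Put $\Pi_t=\prod_e(1-V^e_t)$, so that $\mathbb E\Pi_1$ is the probability of no violation. Define
$$c_{ee'}=\mathbb E\int_0^1\|h^e\|\,\|h^{e'}\|\,dt,$$
and let $c$ be the sum of $c_{ee'}$ over unordered adjacent pairs.

Apply Itô's formula to $\Pi$. Every partial product lies in $[0,1]$, and $V^e,V^{e'}$ have zero covariation when $e\cap e'=\emptyset$. Therefore
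$$-c\le\mathbb E\Pi_1-\Pi_0\le c+\sum_e\mathbb EJ_1^e . \tag{15}$$

To bound $c$, fix $\delta\in(0,1)$, put $\delta'=\Psi_{-2\theta}(\delta)$, and assume $p_*\le\delta'$. Then $V^e_0\le\delta$. Let $S_e$ be the first time that $V^e=\delta$, with $S_e=\infty$ if there is none.

If $S_e<\infty$, then $\sup_tM^e_t\ge\delta'$. By Doob's inequality, this last event has Wiener measure at most $p_e/\delta'$.

Cover $[0,1]$ by the three ranges $t\le S_e$, $t\le S_{e'}$ and $t>\max(S_e,S_{e'})$. By Cauchy–Schwarz and (10), each of the first two contributes at most $\sqrt{4\delta\psi_e\psi_{e'}}$ to $c_{ee'}$. The third contributes at most $2\,\mathbb P(S_e<\infty,\ S_{e'}<\infty)$. With (14), we obtain
$$c_{ee'}\le2\sqrt\delta\,(\psi_e+\psi_{e'})+2\,\omega\big(\max(p_e,p_{e'})/\delta'\big).$$
Note that $\max(p_e,p_{e'})\le\psi_e+\psi_{e'}$, and that these sums total at most $\Delta\Lambda$ over adjacent pairs. Choosing first $\delta$ and then $p_*$ small gives
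$$c\le\beta\Lambda\quad\text{for every reactive disturbance.} \tag{16}$$

*4) One Disturbance for All Constraints:* Work on the Wiener space of $(X^1,\dots,X^N)$. Fix $K>1$ and assume $Kp_*<1/2$. Let $\sigma_e$ be the first time that $M^e=Kp_e$, with $\sigma_e=\infty$ if there is none. The martingale $M^e$ is continuous and ends in $\{0,1\}$, so optional stopping gives $\gamma(\sigma_e<\infty)=1/K$.

We take the version of $M^e$ extended continuously from rational times. Outside one null set of paths, its values up to any time depend only on $Y^e$ up to that time. This null set is harmless, since all laws used below are equivalent to $\gamma$.

Call $e$ *selected* on the event
$$\mathcal L_e=\{\sigma_e<\infty,\ \ \sigma_e<\sigma_{e'}\text{ for all }e'\sim e\}\in\mathcal F_{\sigma_e}.$$
Selected constraints share no agents. For each selected $e$, start feedback (4) at time $\sigma_e$ with budget $\theta_e$, and distribute it by (13). All other disturbances are zero. Every agent's budget is respected. Girsanov's theorem gives a measure $\mathbb P$ under which the $W^i=X^i-\int v^i\,dt$ are independent Brownian motions.

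On $\mathcal L_e$, the process $Y^e$ has no drift before $\sigma_e$, and $J^e$ is constant after $\sigma_e$. By (9),
$$\mathbb P(Y^e\in\mathcal A_e)\ge\mathbb P(\mathcal L_e)\,\Psi_{\theta_e}(Kp_e). \tag{17}$$

To estimate $\mathbb P(\mathcal L_e)$, set $\hat X^i=W^i$ for $i\in e$ and $\hat X^i=X^i$ otherwise. This corresponds to another reactive disturbance within the budgets. Let hats denote quantities computed from $\hat X$. Since $\hat Y^e$ is a Brownian motion, $\mathbb P(\hat\sigma_e<\infty)=1/K$.

Let $\sigma$ be the minimum of $\sigma_e$ and all $\sigma_{e'}$ with $e'\sim e$. The agents in $e$ are undisturbed before $\sigma$, so $\hat X=X$ up to time $\min(\sigma,1)$.

Suppose that $\hat\sigma_e<\infty$ and that $\hat\sigma_{e'}=\infty$ for all $e'\sim e$. Then $\sigma<\infty$, since otherwise $\hat X=X$ and $\sigma_e=\hat\sigma_e$ would be finite. No $e'\sim e$ has $\sigma_{e'}=\sigma$, since that would give $\hat\sigma_{e'}=\sigma$. Hence $e$ is selected. Applying (14) to $\hat X$,
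$$\mathbb P(\mathcal L_e)\ge1/K-\Delta\,\omega(1/K).$$
Fix $K$ so large that the right side is at least $(1-\beta/2)/K$.

Next let $a=\Phi^{-1}(p_e)$ and $a'=\Phi^{-1}(Kp_e)<0$. The two derivative bounds in (F5) give
$$a'-a\le\frac{\ln K}{|a'|},\qquad\ln\frac{\Phi(a'+\theta_e)}{\Phi(a+\theta_e)}\ge\ln K-\theta_e(a'-a).$$
For small $p_*$, it follows that $\Psi_{\theta_e}(Kp_e)\ge(1-\beta/2)K\psi_e$. Then (17) gives $\mathbb P(Y^e\in\mathcal A_e)\ge(1-\beta)\psi_e$ for all $e$ simultaneously. By (11), this disturbance satisfies
$$\sum_e\mathbb EJ^e_1\le\beta\Lambda . \tag{18}$$

*5) Combining the Estimates:* For small $p_*$ we also have $|\Pi_0-e^{-\Lambda}|\le\sum_e\psi_e^2\le\beta\Lambda$. Together with (15), (16) and (18), this gives
$$|R_{\rm sw}-(1-e^{-\Lambda})|\le3\beta\Lambda .$$
Let $\ell=\ln(2/\eta)$ and choose $\beta=\eta/(6(\ell+2))$.

If $\Lambda\le\ell+1$, the inequality $\Lambda\le(1+\Lambda)(1-e^{-\Lambda})$ yields (8) with $\eta/2$ in place of $\eta$.

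If $\Lambda>\ell+1$, apply the previous case to a subfamily whose $\psi_e$ sum to a value in $[\ell,\ell+1]$. This gives $R_{\rm sw}\ge(1-\eta/2)^2\ge1-\eta$. The upper bound follows from $R_{\rm sw}\le1\le(1+\eta)(1-\eta/2)$ and $1-\eta/2\le1-e^{-\Lambda}$. ∎
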